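\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\def\e{{\bf e}}
\def\f{{\bf f}}
\def\m{{\bf m}}
\def\p{{\bf p}}
\def\bv{{\bf v}}
\def\U{{\bf U}}
\def\X{{\bf X}}
\def\x{{\bf x}}
\def\P{{\bf P}}
\def\0{{\bf 0}}
\def\bb{{\boldsymbol\beta}}
\def\bphi{{\boldsymbol\phi}}
\def\bpsi{{\boldsymbol\psi}}
\def\bOmega{{\boldsymbol\Omega}}
\def\trans{^{\rm T}}
\def\wh{\widehat}

\title{A Short and Operator-Free Proof of Semiparametric Efficiency Under Post-randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The post-randomization method (PRAM) protects a categorical variable by passing it through a known transition matrix. Tian and Zhao showed that correcting an estimating function by the inverse of this matrix gives the efficient influence function. We give a self-contained proof in two short steps. The first differentiates the corrected estimating equation. The second perturbs the released distribution in the required direction and checks, with one inequality, that inverting the matrix leaves the probabilities nonnegative. No score operator, adjoint, or nuisance tangent space is used. The argument also finds the exact support condition under which the theorem holds, which is automatic when every category has positive conditional probability.
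\end{abstract}

\section{Introduction}

\subsection{Background}

An agency that cannot publish a sensitive categorical variable $Y$ may publish a randomized copy $Y^\ast$ in its place, together with the remaining variables $\X$. In PRAM \citep{gouweleeuw1998}, the copy is drawn according to a public transition matrix $\P$. The analyst sees only $(Y^\ast,\X)$ but wants to estimate a parameter $\bb$ of the original data, defined by $E\{\U(Y,\X;\bb)\}=\0$. This paper concerns how accurately that can be done when the distribution of $(Y,\X)$ is left unspecified.

\subsection{Existing Work and Motivations}

\citet[Theorem~1]{tian2024} gave the answer. Multiplying the values of $\U$ by $\P^{-1}$ produces a function $\bphi$ of the released data, and $\bphi$, normalized by the Jacobian of the estimating equation, is the efficient influence function.

The closest later result is Theorem~2 of \citet{kormos2026}. It transfers efficient influence functions through invertible privacy mechanisms, including some for non-categorical variables, and is formulated with a conditional expectation operator and its adjoint. It assumes a range condition for general parameters, and treats a class of rate-double-robust parameters in the nonparametric model separately. The underlying calculus of score operators (\citealp{vaart1991}; \citealp[Section~25.5]{vaart1998}) also gives the shortest earlier route to Tian and Zhao's theorem that we know. We recall that route in Section~\ref{sec:existing} and use it as our benchmark, since we have not seen the supplementary materials containing Tian and Zhao's own proof, or the appendix of Kormos and van der Vaart.

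Our motivation is that the answer involves only the inverse of a finite matrix, so the proof should not need operators on function spaces.

\subsection{Related Work}

Several ingredients below are known. Correction by $\P^{-1}$ is standard for label noise \citep{natarajan2013,rooyen2018}. Without covariates, the inverse-matrix estimate of the cell probabilities is the maximum likelihood estimate whenever it falls inside the simplex \citep{hout2002}. Linear perturbation of a density and truncation of scores are textbook devices \citep[Section~25.3]{vaart1998}. It is also folklore that a model restricted only by inequalities is locally nonparametric; see \citet{graham2024} for a recent use. Our construction makes this principle explicit for PRAM, including when the inequalities are nearly or exactly binding.

\subsection{Overview}

The proof has three features.
\begin{enumerate}
\item \textbf{Direct Calculation}: scores are computed only for the released data, so none has to be transferred through the randomization.
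\item \textbf{Explicit Submodels}: efficiency follows from one family of densities, linear in its parameter.
\item \textbf{Exact Scope}: the one condition that we add to the usual regularity assumptions is necessary for the conclusion.
\end{enumerate}
Section~\ref{sec:setting} fixes the definitions and reviews the operator argument. Section~\ref{sec:new} explains the idea and states the results, and Section~\ref{sec:conclusion} concludes. The proofs follow as supplementary materials, where Section~\ref{sec:proof} is the entire proof of the main theorem.

\section{Understanding the Operator Argument}
\label{sec:setting}

\subsection{Problem Setting}

Let $Y\in\{0,\dots,K-1\}$ be the sensitive variable, whether a response or a covariate, and let $\X$ collect all other variables. The $(j+1,k+1)$th entry of $\P$ is $\Pr(Y^\ast=j|Y=k,\X)=\Pr(Y^\ast=j|Y=k)$. Densities in $\x$ are taken with respect to a $\sigma$-finite measure $\nu$. We write
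\begin{itemize}
\item $\p(\x)$ for the column vector of the joint densities $p(k,\x)$ of $(Y,\X)$;
\item $\p^\ast(\x)=\P\p(\x)$ for the vector of the joint densities $p^\ast(j,\x)$ of $(Y^\ast,\X)$;
\item $h\p^\ast$ for the vector with entries $h(j,\x)p^\ast(j,\x)$, where $h$ is a real function.
\end{itemize}
Absolute values and inequalities of vectors are entrywise, and $L_2$ refers to the true distribution of $(Y^\ast,\X)$.

The true parameter $\bb_0\in\mathbb{R}^d$ is a zero of $\m(\bb)=E\{\U(Y,\X;\bb)\}\in\mathbb{R}^d$. Let $\mathbb{U}(\x;\bb)$ be the $d\times K$ matrix with columns $\U(k,\x;\bb)$. Tian and Zhao's corrected estimating function is
\[
\bphi(j,\x;\bb)=\mathbb{U}(\x;\bb)\P^{-1}\e_{j+1},
\]
where $\e_1,\dots,\e_K$ is the standard basis. We abbreviate $\bphi(Y^\ast,\X;\bb)$ to $\bphi(\bb)$. Since $\mathbb{U}\P^{-1}\p^\ast=\mathbb{U}\p$,
\begin{equation}\label{eq:unbiased}
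E\{\bphi(\bb)\}=E\{\U(Y,\X;\bb)\}
\end{equation}
under every distribution for which $\bphi(\bb)$ is integrable. (Then $\U$ is integrable too, being an average of $\bphi$ over the randomization.)

Tian and Zhao leave their regularity conditions implicit. We use the following.
\begin{itemize}
\item[(C1)] $\P$ is nonsingular.
\item[(C2)] Near $\bb_0$, the map $\bb\mapsto\bphi(\bb)$ is continuous into $L_2^d$, and $\m$ is differentiable at $\bb_0$ with nonsingular derivative $\bOmega$.
\end{itemize}
For smooth $\U$, the usual domination assumptions give this continuity and differentiability, with $\bOmega=E(\partial\U/\partial\bb\trans)$ at $\bb_0$ as in their theorem. Condition (C2) also allows nonsmooth $\U$, as for quantiles.

A \emph{regular submodel} is a family $(\p_t,\bb_t)$, $|t|<\delta$, of densities of $(Y,\X)$ and parameter values, equal to $(\p,\bb_0)$ at $t=0$, such that $E_t\{\U(Y,\X;\bb_t)\}=\0$ and, as $t\to0$,
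\begin{equation}\label{eq:submodel}
\bb_t\to\bb_0,\qquad \P\p_t=(1+ts_t)\p^\ast\quad\text{with } s_t\to s\text{ in }L_2 .
\end{equation}
The limit $s$ is its \emph{score}, and the \emph{tangent space} is the closed linear span of all scores. Defining scores through square roots of densities gives the same results (Remark~\ref{rem:conventions}).

An \emph{influence function} is a mean-zero $\f\in L_2^d$ such that $(\bb_t-\bb_0)/t\to E(\f s)$ along every regular submodel. It is \emph{efficient} if its coordinates lie in the tangent space \citep{bickel1993,tsiatis2006}. If $\bpsi$ is efficient and $\f$ is any influence function, then $\f-\bpsi$ is orthogonal to all scores and hence to $\bpsi$, so
\[
E(\f\f\trans)=E(\bpsi\bpsi\trans)+E\{(\f-\bpsi)(\f-\bpsi)\trans\}.
\]
Thus $\bpsi$ is unique and has the smallest covariance matrix, which is the semiparametric efficiency bound.

\subsection{Why Does the Existing Argument Need Operators?}
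\label{sec:existing}

Suppose that every category has positive probability given $\X$. The operator argument starts from the original data and has four parts.
\begin{enumerate}
\item Construct submodels for $(Y,\X)$, identify their tangent space, and differentiate the estimating equation to get the influence function $-\bOmega^{-1}\U$.
\item Show that an original-data score $g$ induces the released-data score $Bg=E(g|Y^\ast,\X)$.
\item Compute the adjoint $B^\ast f=E(f|Y,\X)$ and solve $B^\ast\f=-\bOmega^{-1}\U$.
\item Show that $B^\ast$ is injective. By Hilbert space duality, $B$ then has dense range, so the solution lies in the tangent space.
\end{enumerate}
The operators arise because one chooses a perturbation of $\p$ and must then find out which scores result after randomization. We choose the released-data score first. The calculation in part~1 is then done directly on the released data, and parts~2--4 are replaced by a check of nonnegativity.

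\section{Towards a Simpler Proof: Perturbing the Released Data}
\label{sec:new}

\subsection{Walking the Road Backwards}

Suppose that we want a mean-zero function $h$ to be a score. The obvious candidate for the released density is $(1+th)\p^\ast$. The only original density that can produce it is
\begin{equation}\label{eq:v}
\p+t\bv_h,\qquad\text{where }\bv_h=\P^{-1}(h\p^\ast).
\end{equation}
The columns of $\P$ sum to one, so $\P$ preserves total mass and (\ref{eq:v}) has mass one. The only question is whether it is nonnegative. If there is no covariate and all entries of $\p$ are positive, it clearly is for small $|t|$.

\subsection{A Binary Example}

With a covariate, no single range of $t$ need work for all $\x$. Let $X$ be uniform on $(0,1)$, let $Y$ be binary with $\Pr(Y=1|X=x)=x$, and let PRAM flip $Y$ with probability $\rho\in(0,1/2)$. For $U=y-\beta$ we have $\beta_0=1/2$, and the desired score is $h=(y^\ast-1/2)/(1-2\rho)$. The entry of (\ref{eq:v}) for $y=1$ is
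\[
x+t\left\{\frac{\rho(1-\rho)}{(1-2\rho)^2}+\frac x2\right\},
\]
which is negative near $x=0$ for every $t<0$.

The remedy is to use the direction $\bv_h$ only at those $\x$ where $|\bv_h(\x)|\le M\p(\x)$, and then let $M$ grow. Multiplication by a function of $\x$ commutes with $\P$, so this truncation carries over unchanged to the score.

\subsection{Theoretical Results}

\paragraph{Influence Function}
Define
\[
\bpsi(y^\ast,\x)=-\bOmega^{-1}\bphi(y^\ast,\x;\bb_0).
\]
\citet{tian2024} print this without the minus sign. The sign does not affect the bound, but it is needed: for $U=y-\beta$ and no randomization, $\Omega=-1$, while the sample mean has influence function $y-\beta_0$.

Our last condition concerns only categories of probability zero.
\begin{itemize}
\item[(C3)] For each coordinate $h$ of $\bpsi$ and almost every $\x$, the vector $\bv_h(\x)$ vanishes in every entry in which $\p(\x)$ does.
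\end{itemize}
It holds automatically if $\Pr(Y=k|\X)>0$ almost surely for all $k$. Indeed, for almost every $\x$, either $\p(\x)$ then has no zero entry or $\p(\x)=\bv_h(\x)=\0$. The probabilities need not be bounded away from zero.

\paragraph{Semiparametric Efficiency}
The first two results are Theorem~1 and Proposition~1 of \citet{tian2024}, with their conditions made explicit.

\begin{theorem}\label{th:main}
Under (C1)--(C3), $\bpsi=-\bOmega^{-1}\bphi(y^\ast,\x;\bb_0)$ is the efficient influence function for $\bb$.
\end{theorem}

\begin{proposition}\label{prop:estimator}
Assume (C1)--(C3), and suppose that $\|\bphi(\bb)-\bphi(\bb')\|\le L\|\bb-\bb'\|$ near $\bb_0$ for some $L\in L_2$. Given an i.i.d.\ sample, let $\wh\bb$ be a consistent solution of $\sum_{i=1}^n\bphi(y_i^\ast,\x_i;\bb)=\0$. Then $\wh\bb$ is regular and attains the efficiency bound:
\[
\sqrt n(\wh\bb-\bb_0)=\frac1{\sqrt n}\sum_{i=1}^n\bpsi(y_i^\ast,\x_i)+o_p(1)
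\xrightarrow{d}\mathrm{Norm}\left\{\0,E(\bpsi\bpsi\trans)\right\}.
\]
\end{proposition}

The next result shows that assuming (C3) loses nothing.

\begin{proposition}\label{prop:necessary}
Under (C1) and (C2), if $\bpsi$ is the efficient influence function, then (C3) holds.
\end{proposition}

\begin{remark}[Condition (C3) Can Fail]\label{rem:example}
Let $X$ be Bernoulli$(1/2)$, let $Y=X$ under the true distribution, let $U=y-\beta$, and flip $Y$ with probability $\rho\in(0,1/2)$. Then $\psi$ has variance $1/\{4(1-2\rho)^2\}$, whereas $x-1/2$ is an influence function with variance $1/4$.
\end{remark}

\begin{remark}[Other Definitions of a Submodel]\label{rem:conventions}
(a) The results remain true if the condition on $\P\p_t$ in (\ref{eq:submodel}) is replaced by differentiability in quadratic mean, with the customary requirement that $E_t\|\bphi(\bb_t)\|^2$ stay bounded.

(b) If one-sided submodels, $0\le t<\delta$, are admitted, then the conclusion of Theorem~\ref{th:main} also holds without (C3) whenever $\Pr(Y^\ast=j|\X)>0$ almost surely for all $j$. This includes every $\P$ without zero entries.
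\end{remark}

\section{Concluding Remarks}
\label{sec:conclusion}

The matrix $\P^{-1}$ is used twice. Applied to the estimating function, it gives Tian and Zhao's estimator. Applied to a perturbed released density, it gives the submodels that prove the estimator efficient. Both uses are pointwise in $\x$, so the proof of Theorem~\ref{th:main} is unchanged for a known nonsingular transition matrix that depends on $\x$. It does not extend as it stands to a continuous sensitive variable, because the ratios of the entries of $\bv_h(\x)$ to those of $\p(\x)$ may then be unbounded even for fixed $\x$.

\section*{Supplementary Materials}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{Proof of Theorem~\ref{th:main}}
\label{sec:proof}

\emph{Step 1: $\bpsi$ is an influence function.}
It is square integrable by (C2) and has mean zero by (\ref{eq:unbiased}). Along a regular submodel, (\ref{eq:unbiased}) and (\ref{eq:submodel}) turn the estimating equation into
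\begin{equation}\label{eq:root}
\m(\bb_t)+tE\{\bphi(\bb_t)s_t\}=\0 .
\end{equation}
By (C2), $\m(\bb_t)=\{\bOmega+o(1)\}(\bb_t-\bb_0)$ and $E\{\bphi(\bb_t)s_t\}\to E\{\bphi(\bb_0)s\}$. Hence $(\bb_t-\bb_0)/t\to E(\bpsi s)$.

\medskip\noindent
\emph{Step 2: each coordinate $h$ of $\bpsi$ is a limit of scores.}
Let $I_M(\x)$ be the indicator of $|\bv_h(\x)|\le M\p(\x)$, and put $c_M=E(hI_M)$. By (C3), $I_M\to1$ almost everywhere as $M\to\infty$, so $hI_M-c_M\to h$ in $L_2$ by dominated convergence. It therefore suffices to show that $s=hI_M-c_M$ is a score for each fixed $M$. Set
\begin{equation}\label{eq:path}
\p_t=(1-tc_M)\p+tI_M\bv_h .
\end{equation}
Then
\[
\P\p_t=(1+ts)\p^\ast
\qquad\text{and}\qquad
\p_t\ge\{1-|t|(M+|c_M|)\}\p .
\]
The equality shows that $\p_t$ has mass one, because $E(s)=0$ and $\P$ preserves mass. The inequality shows that $\p_t\ge\0$ for small $|t|$. So $\p_t$ is a family of densities with score $s$.

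Finally, the parameter exists along this family. By (C2), the map
\[
T_t(\bb)=\bb-\bOmega^{-1}\left[\m(\bb)+tE\{\bphi(\bb)s\}\right]
\]
is continuous and satisfies $\|T_t(\bb)-\bb_0\|\le\frac12\|\bb-\bb_0\|+C|t|$ on a fixed neighborhood of $\bb_0$, for some constant $C$. For small $|t|$ it thus maps the closed ball of radius $2C|t|$ about $\bb_0$ into itself. By Brouwer's theorem it has a fixed point $\bb_t$ there, which solves (\ref{eq:root}) with $s_t=s$ and tends to $\bb_0$. \qed

\subsection{Proofs of the Propositions and Remarks}

Nothing in this section is used in the proof of Theorem~\ref{th:main}.

\begin{proof}[Proof of Proposition~\ref{prop:estimator}]
We use Theorem~5.21 of \citet{vaart1998}. It assumes an estimating function that is square integrable and locally Lipschitz in the parameter with a square-integrable constant, and whose mean vanishes at the true value with nonsingular derivative $\bOmega$. It concludes that any consistent root is asymptotically linear, with summand $-\bOmega^{-1}$ times the estimating function. By (\ref{eq:unbiased}) it applies to $\bphi$, and the central limit theorem gives the normal limit. Along a regular submodel with $t=u/\sqrt n$, Le Cam's third lemma shifts this limit by $uE(\bpsi s)$. By Step~1, the shift equals $\lim\sqrt n(\bb_t-\bb_0)$, so $\wh\bb$ is regular.
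\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessary} and Remark~\ref{rem:example}]
The linear map $h\mapsto\bv_h$ is continuous from $L_2$ to $L_1(\nu)^K$, since $\int\|\bv_h\|\,d\nu$ is at most a constant times $E|h|$. Along a regular submodel, therefore,
\begin{equation}\label{eq:L1}
(\p_t-\p)/t\to\bv_s\quad\text{in }L_1(\nu)^K .
\end{equation}
Where an entry of $\p$ vanishes, the same entry of the left side is nonnegative for $t>0$ and nonpositive for $t<0$. That entry of $\bv_s$ thus vanishes there, almost everywhere. By linearity and continuity, this property passes from the scores to the whole tangent space. If $\bpsi$ is efficient, its coordinates lie in that space, which gives (C3).

In Remark~\ref{rem:example}, the same argument gives $\Pr_t(Y\ne X)=o(t)$. Hence $\beta_t=E_t(X)+o(t)$, and $x-1/2$ is an influence function. On the other hand, $\psi=(y^\ast-1/2)/(1-2\rho)$, which has the stated variance.
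\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:conventions}]
(a) Let $\mu$ be the product of counting measure and $\nu$, let $\p_t^\ast=\P\p_t$, and suppose that
\[
D_t=(\sqrt{p_t^\ast}-\sqrt{p^\ast})/t\to s\sqrt{p^\ast}/2\quad\text{in }L_2(\mu).
\]
In place of (\ref{eq:root}) we have
\[
\m(\bb_t)+t\int{\bf a}_tD_t\,d\mu=\0,\qquad
{\bf a}_t=\bphi(\bb_t)(\sqrt{p_t^\ast}+\sqrt{p^\ast}).
\]
The functions ${\bf a}_t$ are bounded in $L_2(\mu)$. On $\{p^\ast>0\}$ they converge to $2\bphi(\bb_0)\sqrt{p^\ast}$ in probability, hence weakly. Since $D_t$ converges strongly to a function supported on that set, the integral tends to $E\{\bphi(\bb_0)s\}$, and Step~1 ends as before.

The submodels of Step~2 meet the new definition because their scores are bounded: where $I_M=1$, we have $|h|\p^\ast=|\P\bv_h|\le M\p^\ast$. Lastly, the Cauchy--Schwarz inequality gives $(p_t^\ast-p^\ast)/t\to sp^\ast$ in $L_1(\mu)$, so (\ref{eq:L1}) still holds.

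(b) Step~1 is unchanged. Split $\bv_h=\bv^+-\bv^-$ into its positive and negative parts. By the positivity assumption, there are finite functions $h^\pm\ge0$ with $h^\pm\p^\ast=\P\bv^\pm$, and $h=h^+-h^-$. Let $I_M(\x)$ now indicate that $h^+(j,\x)+h^-(j,\x)\le M$ for all $j$. In (\ref{eq:path}), replace $\bv_h$ by $\bv^\pm$ and $c_M$ by $E(h^\pm I_M)$. Both families are nonnegative for small $t\ge0$. As in Step~2, they are submodels, with bounded scores $h^\pm I_M-E(h^\pm I_M)$. The difference of these scores is $hI_M-E(hI_M)$, which tends to $h$ in $L_2$.
\end{proof}

\end{document}
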